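# Worst-case iteration counts of the inner-outer approach for constrained quadratic matrix model updating

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inner-outer method of Andretta, Birgin, and Raydan updates a symmetric quadratic pencil of order $n$ and expels spurious eigenvalues from a half-plane by adding Rayleigh quotient cuts with a margin $\varepsilon$. A compactness argument shows that it terminates. We prove that, when the subproblems are solved to global optimality, this argument is sharp up to a constant factor in the exponent: for bounded data, large $n$, and $\varepsilon\le n^{-2}$, the largest possible number of iterations is $\varepsilon^{-\Theta(n)}$. The lower bound rests on a choice that the method leaves open, namely which of two complex conjugate eigenvalues generates the cut. Whenever $N=10^{-4}d^{-3/4}\varepsilon^{-1/2}\ge1$, we construct an instance of order $21d+11$ on which always choosing one conjugate costs at least $(6N)^d$ iterations, while always choosing the other costs at most $200dN$. For each $\varepsilon\le1/2000$ we also construct an instance of order 11 on which every sequence of choices costs at least $1/(100\varepsilon)$ iterations.

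**Keywords:** Quadratic matrix model updating, quadratic Rayleigh quotient, cutting planes, iteration complexity, lower bounds.

## 1 Introduction

The Quadratic Finite Element Model Updating Problem (QFEMUP) starts from a vibrating structure modeled by $M\ddot x+D\dot x+Kx=0$, where $M,D,K\in\mathbb R^{n\times n}$ are symmetric and $M$ is positive definite [4, 11]. One looks for symmetric matrices $\tilde D$ and $\tilde K$, close to $D$ and $K$ and with their sparsity patterns, such that the pencil

$$\tilde Q(\lambda)=\lambda^2M+\lambda\tilde D+\tilde K \tag{1}$$

has $p$ desired eigenpairs and has no eigenvalue with real part above a given number $\hat\lambda$.

Andretta, Birgin, and Raydan [1] treat the last requirement by an outer iteration, in the spirit of Geromel [5] and Hu [7]. They solve a least-squares problem, compute a rightmost eigenvalue of (1) and, if it is not acceptable, turn its eigenvector into a new constraint with a margin $\varepsilon>0$. Their Theorem 3.1 derives finite termination from the compactness of the unit sphere, and none of their experiments needs more than four iterations. A compactness argument of this kind only yields a bound exponential in $n$, so it is natural to ask how much better the true worst case is.

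Exponential upper bounds obtained by packing balls are familiar for cutting-set methods [9] and for eigenvector cuts in semidefinite programming [2]. The classical lower bounds concern other settings. The example for Kelley's method in [10, Section 3.3.2] uses linear subproblems with many minimizers. The examples of Fletcher and Leyffer [3] and of Hijazi, Bonami, and Ouorou [6] for outer approximation use integer variables. The method of [1] has continuous variables and a strongly convex objective, and its cuts are dictated by a quadratic eigenvalue problem. We know of no previous lower bound for it.

In this work we show that, for the method as stated and with subproblems solved globally, the compactness bound is optimal up to a constant factor in the exponent. The reason is that two conjugate eigenvalues generate different cuts. One cut is a pair of linear inequalities, and the other is a disjunction. We build instances on which the disjunctive cuts first carve a $d$-dimensional grid out of a continuous feasible set, after which the grid points have to be removed one at a time. This second stage adapts the idea of [6] that a half-space containing a slightly shrunken ball excludes at most one vertex of a cube. What is new is the mechanism that makes the method create its own discrete problem, at a resolution of order $\sqrt\varepsilon$, and the exact realization of this mechanism as a QFEMUP.

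Section 2 recalls the method, describes its cuts, and makes the compactness bound explicit. Section 3 shows how eigenpair and sparsity constraints can reproduce a given affine family of pencils together with a given quadratic cost. Section 4 contains the two examples and the main results. Section 5 discusses consequences and limitations.

## 2 Mathematical programming formulation and nonlinear cuts

An *instance* consists of $M$, $D$, $K$, desired eigenpairs $(\lambda_i,x_i)$ for $i=1,\dots,p$ with $1\le p<2n$, and numbers $\hat\lambda\in\mathbb R$, $\varepsilon>0$, and $U>0$. As in [1], we require that $\Re(\lambda_i)\le\hat\lambda$ for all $i$, and that exactly $p$ eigenvalues of the original pencil have real part greater than $\hat\lambda$. The basic problem is

$$\begin{array}{ll}\text{Minimize}&\|\tilde D-D\|_F^2+\|\tilde K-K\|_F^2\\ \text{subject to}&\tilde Q(\lambda_i)x_i=0,\quad i=1,\dots,p,\end{array}\tag{2}$$

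where $\tilde D$ and $\tilde K$ are real and symmetric, vanish wherever $D$ and $K$ respectively do, and have their entries in $[-U,U]$.

For $u\in\mathbb C^n\setminus\{0\}$ and $s\in\{1,-1\}$, let

$$\theta_s(u)=\frac{-u^*\tilde Du+s\sqrt{(u^*\tilde Du)^2-4(u^*Mu)(u^*\tilde Ku)}}{2\,u^*Mu}$$

be the roots of $u^*\tilde Q(\lambda)u=0$. Put $\sigma=\hat\lambda-\varepsilon$. The *cut* $(u,s)$ is the constraint $\Re(\theta_s(u))\le\sigma$ on the pair $(\tilde D,\tilde K)$. Algorithm 3.1 of [1] reads as follows.

**Algorithm 2.1.** Start with no cuts.

**Step 1.** Solve (2) together with all the cuts generated so far.

**Step 2.** Compute an eigenvalue $\tau$ of $\tilde Q$ with largest real part. If $\Re(\tau)\le\hat\lambda$, stop.

**Step 3.** Compute an eigenvector $u$ for $\tau$. Set $s=1$ if $\tau=\theta_1(u)$, and $s=-1$ otherwise. Add the cut $(u,s)$ and return to Step 1.

A *run* is any execution, in exact arithmetic, in which Step 1 returns a global minimizer. It also ends if a subproblem is infeasible. An *iteration* is one execution of Step 1.

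If $\tau$ is not real, then $\bar\tau$ is an equally valid choice at Step 2, and it leads to the opposite sign. We call a run *positive* if $s=1$ whenever $\tau$ is not real, and *negative* if $s=-1$ whenever $\tau$ is not real. With the principal square root, these are the runs that always take $\Im(\tau)\ge0$ and $\Im(\tau)\le0$, respectively. A cut with $s=-1$ occurs in Example 3 of [1].

It is convenient to use the spectral shift $\mu=\lambda-\sigma$ (see, e.g., [12]) and to write

$$P(\mu)=\tilde Q(\sigma+\mu)=\mu^2M+\mu A+B,\qquad A=\tilde D+2\sigma M,\quad B=\tilde Q(\sigma).$$

The algorithm stops when all eigenvalues of $P$ have real part at most $\varepsilon$.

**Lemma 2.1** *(i) The cut $(u,1)$ holds if and only if $u^*Au\ge0$ and $u^*Bu\ge0$. The cut $(u,-1)$ holds if and only if $u^*Au\ge0$ or $u^*Bu\le0$.*

*(ii) If $\alpha$ is the largest real part of an eigenvalue of $P$, then $P(\alpha)\succeq0$. If $\tau$ is real, Step 3 sets $s=1$.*

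**Proof.** Put $a=u^*Au$ and $b=u^*Bu$. Both roots of the real quadratic $(u^*Mu)\mu^2+a\mu+b$ have nonpositive real part exactly when $a\ge0$ and $b\ge0$. Both have positive real part exactly when $a<0$ and $b>0$. Since $\Re(\theta_{-1}(u))\le\Re(\theta_1(u))$, this proves (i).

For real $\mu>\alpha$ the symmetric matrix $P(\mu)$ is nonsingular, and for large $\mu$ it is positive definite. Hence $P(\mu)\succ0$ for all $\mu>\alpha$. It follows that $P(\alpha)\succeq0$, and that a real $\tau$ is the larger root of $u^*\tilde Q(\lambda)u$. □

Notice that a pair with $A\succeq0$ and $B\succeq0$ satisfies every possible cut. The next result is a quantitative form of [1, Theorem 3.1], obtained by a packing argument as in [2, 9].

**Theorem 2.1** *Suppose that $\|M^{-1/2}AM^{-1/2}\|_2\le R$ and $\|M^{-1/2}BM^{-1/2}\|_2\le R^2$ on the feasible set of (2). Then every run has at most $1+2(3+4R/\varepsilon)^{2n}$ iterations.*

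**Proof.** The argument does not involve the objective function, so after a congruence we may assume that $M=I$ and that the eigenvectors have unit length. Let $j<\kappa$ be two iterations that generate cuts, with vectors $u_j$ and $u_\kappa$. Let $P$, $A$, $B$, and $\alpha>\varepsilon$ refer to iteration $\kappa$, at which cut $j$ holds.

Suppose that $\tau$ is not real at iteration $\kappa$. Then $u_\kappa^*Au_\kappa=-2\alpha$. By Lemma 2.1, either $u_j^*Au_j\ge0$, or $u_j^*Bu_j\le0$, in which case $P(\alpha)\succeq0$ gives $u_j^*Au_j\ge-\alpha$. Thus

$$\varepsilon<\alpha\le u_j^*Au_j-u_\kappa^*Au_\kappa\le2R\,\|u_j-u_\kappa\|_2 .$$

Suppose instead that $\tau$ is real at both iterations. Then cut $j$ has $s=1$ and $P(\alpha)u_\kappa=0$, so

$$\alpha^2\le u_j^*P(\alpha)u_j=(u_j-u_\kappa)^*P(\alpha)(u_j-u_\kappa)\le(\alpha+R)^2\|u_j-u_\kappa\|_2^2 .$$

The vectors therefore split into two classes, according to whether $\tau$ is real, and within each class their mutual distances are at least $\delta=\varepsilon/(\varepsilon+2R)$. Comparing volumes in $\mathbb R^{2n}$, each class has at most $(1+2/\delta)^{2n}$ elements. □

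## 3 Realization of affine families of pencils

Our examples are most easily described by parameters. A *model* consists of pencils

$$P_z(\mu)=\mu^2I+\mu A(z)+B(z),\qquad z\in\mathbb R^k,$$

and a cost $G(z)$ that is a positive definite quadratic form in $z-z^0$, for some $z^0\in\mathbb R^k$. Here $A(z)$ is a real diagonal and $B(z)$ a real symmetric $m\times m$ matrix, and both are affine in $z$. We denote by $\nu$ the number of entries strictly above the diagonal of $B(z)$ that do not vanish identically.

Runs on a model are defined in the obvious way. Step 1 minimizes $G$ subject to the cuts, in the form given by Lemma 2.1(i), and Steps 2 and 3 use the pencil $P_z(\lambda-\sigma)$.

**Lemma 3.1** *Let $|\hat\lambda|\le1/2$, $0<\varepsilon\le1/2$, and $U\ge8$. Suppose that a model satisfies the following conditions:*

*(a) $3\|A(z)-A(z^0)\|_F^2+2\|B(z)-B(z^0)\|_F^2<G(z)$ for all $z\ne z^0$;*

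*(b) the entries of $A(z^0)$ and $B(z^0)$ lie in $[-1,1]$, and no eigenvalue of $P_{z^0}$ has real part $\varepsilon$;*

*(c) there is a point $z^\dagger$ with $G(z^\dagger)\le1$, $A(z^\dagger)\succeq0$, and $B(z^\dagger)\succeq0$.*

*Then there is an instance of order $n=4m+k+\nu+1$, with $\|M-I\|_2\le1/2$ and with the entries of $D$ and $K$ in $[-8,8]$, whose runs correspond iteration by iteration, with the same signs $s$, to the runs on the model. Every run on this instance ends at Step 2.*

**Proof.** *The constraints.* Put $D_0(z)=A(z)-2\sigma I$ and $K_0(z)=B(z)-\sigma A(z)+\sigma^2I$, so that $P_z(\lambda-\sigma)=\lambda^2I+\lambda D_0(z)+K_0(z)$. Call *active* the diagonal entries of $D_0$ and $K_0$ and the $\nu$ upper entries of $K_0$ that do not vanish identically. For a nonsingular $k\times k$ matrix $L$, to be chosen later, let $(\zeta_1,\dots,\zeta_k)^T=L(z-z^0)$ and $\zeta_0=0$, and define

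$$D_1(z)=D_0(z)\oplus\operatorname{diag}(3+\zeta_l)_{l=0}^k,\qquad K_1(z)=K_0(z)\oplus\operatorname{diag}(2+\zeta_l)_{l=0}^k .$$

Write $e_1,\dots,e_m,f_0,\dots,f_k$ for the unit vectors of $\mathbb R^{m+k+1}$.

Each active entry $(i,j)$ of $D_0$ is an affine function of $z$, so it has a unique expansion $\sum_{l=0}^kc_l(3+\zeta_l)$. Each active entry of $K_0$ likewise has a unique expansion $\sum_{l=0}^kc_l(2+\zeta_l)$. To each active entry we attach the vector $e_i-\sum_lc_lf_l$. Let $Y$ be the matrix whose $3m+\nu$ columns are these vectors and the vectors $e_j+\sum_lf_l$ for $j=1,\dots,m$. For every matrix of the form $X=X_0\oplus\operatorname{diag}(\chi_0,\dots,\chi_k)$,

$$\Big(e_i-\sum_lc_lf_l\Big)^TX\Big(e_j+\sum_lf_l\Big)=(X_0)_{ij}-\sum_lc_l\chi_l .\tag{3}$$

For a small $\eta>0$, set

$$V=\begin{pmatrix}I&0\\ \eta Y^T&I\end{pmatrix},\qquad \tilde D(z)=V(D_1\oplus3I)V^T=\begin{pmatrix}D_1&\eta D_1Y\\ \eta Y^TD_1&3I+\eta^2Y^TD_1Y\end{pmatrix},\tag{4}$$

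together with $\tilde K(z)=V(K_1\oplus2I)V^T$ and $M=VV^T$. We impose the following zeros, with their mirror images, and leave all other entries free:

- in the leading blocks of order $m+k+1$, every entry above the diagonal that is not active;
- for each active entry of $D_0$ (respectively $K_0$), the off-diagonal entry of the trailing block of $\tilde D$ (respectively $\tilde K$) indexed by the two columns of $Y$ that appear in (3).

Call the coordinates $f_1,\dots,f_k$ *carriers*, and call $f_0$ and the last $3m+\nu$ coordinates *anchors*. The desired eigenpairs are $(-1,V^{-T}e)$ for the unit vector $e$ of each carrier or anchor, and $(-2,V^{-T}e)$ for that of each anchor. Their number is $p=2(n-m)-k$.

By (3), every pair $(\tilde D(z),\tilde K(z))$ has the imposed zeros. Its pencil is congruent, through $V$, to the direct sum of $P_z(\lambda-\sigma)$ and scalar pencils

$$(\lambda+1)(\lambda+2+\zeta_l)\ \text{ for the carriers},\qquad(\lambda+1)(\lambda+2)\ \text{ for the anchors}.\tag{5}$$

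So it has the desired eigenpairs.

Conversely, let a symmetric pair have these zeros and eigenpairs, and put $\hat D=V^{-1}\tilde DV^{-T}$ and $\hat K=V^{-1}\tilde KV^{-T}$. The two eigenpairs of an anchor give $\hat De=3e$ and $\hat Ke=2e$. Hence the pair has the form (4), with some leading blocks in place of $D_1$ and $K_1$. By the first set of zeros, these blocks have the pattern of $D_1$ and $K_1$. The eigenpair of a carrier forces its two diagonal entries to be $3+\zeta_l$ and $2+\zeta_l$ for some number $\zeta_l$, and these numbers determine a point $z$. By (3), the second set of zeros then forces the active entries to be those of $D_0(z)$ and $K_0(z)$. Thus, apart from the bound $U$, the feasible set of (2) is parametrized by $z$.

*The objective.* By (4),

$$\|\tilde D(z)-\tilde D(z^0)\|_F^2+\|\tilde K(z)-\tilde K(z^0)\|_F^2=(z-z^0)^T\big(F+2L^TL+\eta^2W(L,\eta)\big)(z-z^0).\tag{6}$$

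Here $F$ is the contribution of $D_0$ and $K_0$, and $W(L,\eta)\succeq0$ is continuous for nonsingular $L$ and $\eta\ge0$. Let $\Gamma$ be the matrix of the form $G$. Since $|\sigma|\le1$, condition (a) gives $H=(\Gamma-F)/2\succ0$.

Fix a closed ball of positive definite matrices centered at $H$. For small $\eta$, the continuous map $S\mapsto H-\eta^2W(S^{1/2},\eta)/2$ sends this ball into itself, so it has a fixed point $S$ by Brouwer's theorem. Take $L=S^{1/2}$. Then (6) equals $G(z)$, and $2\sum_l\zeta_l^2\le G(z)$. Moreover $Y$ remains bounded as $\eta\to0$, so

$$\big(M,\tilde D(z^0),\tilde K(z^0)\big)\to\big(I,\;D_0(z^0)\oplus3I,\;K_0(z^0)\oplus2I\big).\tag{7}$$

By (b), the entries of this limit lie in $[-3,3]$.

*The original matrices.* Let $\mathcal S$ be the space of symmetric pairs with the imposed zeros, and let $\mathcal T\subset\mathcal S$ be the direction space of the family $(\tilde D(z),\tilde K(z))$. We take

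$$(D,K)=(\tilde D(z^0),\tilde K(z^0))+E,\qquad E\in\mathcal S\cap\mathcal T^\perp .$$

The objective of (2) is then $G(z)$ plus a constant. It remains to choose $E$ so that the original pencil has the required spectrum and pattern.

In the limit (7), changing the diagonal entries $(3,2)$ of an anchor to $(0,-1)$ or $(-3,2)$ creates one or two eigenvalues with real part above $\hat\lambda$. Changing those of a carrier to $(-2,7)$ creates two. Such changes can create any number of these eigenvalues from $0$ to $2(n-m)$, and $2m\le p\le2(n-m)$. So some change $E_0$ of this kind makes their total number exactly $p$. By (b), no eigenvalue then has real part $\hat\lambda$.

The carrier changes $(-5,5)$ are orthogonal to $\mathcal T$, and the diagonal anchor entries of a unit vector of $\mathcal T$ are $O(\eta^2)$. Hence the projection of $E_0$ onto $\mathcal S\cap\mathcal T^\perp$ tends to $E_0$. For small $\eta$, every $E$ close to this projection gives the count $p$ and entries in $[-8,8]$.

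No free entry vanishes identically on $\mathcal S\cap\mathcal T^\perp$. Otherwise $\mathcal T$ would contain a nonzero pair supported on that entry and its mirror image, whereas every nonzero element of $\mathcal T$ changes some $\zeta_l$, and hence both matrices. So for a generic such $E$ all free entries of $D$ and $K$ are nonzero, and the sparsity patterns are the intended ones.

*The runs.* If $G(z)\le1$, then the entries of $\tilde D(z)$ and $\tilde K(z)$ lie in $[-5,5]$, and the roots of the pencils (5) are at most $-1\le\sigma$. In particular, the full shifted pencil at $z^\dagger$ has positive semidefinite coefficients, so $z^\dagger$ is feasible for every subproblem. Therefore every iterate has $G\le1$, and the bound $U$ plays no role. An eigenvalue that fails the test of Step 2 then belongs only to the block $P_z$. Its eigenvectors are $V^{-T}(u^T,0)^T$, with $u$ an eigenvector of $P_z$, and they give the same cuts as $u$ does in the model. Since all subproblems are feasible, Theorem 2.1 shows that every run ends at Step 2. □

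## 4 Worst-case examples

Throughout this section, $\hat\lambda\in[-1/2,1/2]$ and $U\ge8$ are arbitrary. We call an instance *normalized* if $\|M-I\|_2\le1/2$ and the entries of $D$ and $K$ lie in $[-8,8]$.

### 4.1 Example 1.

Systems with indefinite damping can keep eigenvalues on the imaginary axis over a whole range of parameters; see, e.g., [8]. We need a family in which one pair of eigenvalues stays slightly to the right of that axis, while each cut moves the parameter by only a small amount. For $0<h\le1/100$, let

$$\mathcal A(t)=\begin{pmatrix}\frac12-ht&0\\0&-(\frac12+h)t\end{pmatrix},\qquad \mathcal B(t,v,w)=\begin{pmatrix}v-\frac h2t&\frac t2\\ \frac t2&w\end{pmatrix},\qquad \phi(\xi)=\frac{\xi}{1+2h(1+\xi)} .$$

Define $\xi_0=1/2$ and $\xi_{j+1}=\phi(\xi_j)$. Since $\xi-\phi(\xi)=2h\xi(1+\xi)/(1+2h(1+\xi))$, we have

$$h/3\le\xi_j-\xi_{j+1}\le3h/2\qquad\text{whenever }\xi_j\ge1/5.\tag{8}$$

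**Lemma 4.1** *Let $0<\xi\le1/2$. The pencil $\mu^2I+\mu\mathcal A(\xi)+\mathcal B(\xi,\xi,\xi)$ has two simple nonreal eigenvalues with real part $h\xi/2$ and modulus $\sqrt\xi$. Its other two eigenvalues have negative real part. For either of the first two, $u=(\mu,1)^T$ is an eigenvector, and for all real $t,v,w$,*

$$u^*\mathcal A(t)u\ge0\iff t\le\phi(\xi),\qquad u^*\mathcal B(t,v,w)u=\xi v+w .$$

**Proof.** Direct multiplication shows that the pencil maps $(\mu,1)^T$ to $(\mu^2-h\xi\mu+\xi)\,(\mu+\frac12,1)^T$, and that its determinant is

$$\big(\mu^2-h\xi\mu+\xi\big)\Big(\mu^2+\big(\tfrac12-\tfrac\xi2-h\xi\big)\mu+\big(\tfrac34-\tfrac h2\big)\xi\Big).$$

The first factor has negative discriminant and the second has positive coefficients. At a root of the first factor, $|\mu|^2=\xi$ and $\Re(\mu)=h\xi/2$. Hence

$$u^*\mathcal A(t)u=\tfrac12\big[\xi-t\,(1+2h(1+\xi))\big],\qquad u^*\mathcal B(t,v,w)u=\xi\big(v-\tfrac h2t\big)+\tfrac{h\xi}2t+w=\xi v+w .$$

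This proves the lemma. □

**Theorem 4.1** *For every $0<\varepsilon\le1/2000$ there is a normalized instance of order 11 on which every run has at least $1/(100\varepsilon)$ iterations.*

**Proof.** Take $h=20\varepsilon$ and the model with the single parameter $t$ given by

$$A=\tfrac12\mathcal A(t),\qquad B=\tfrac14\mathcal B(t,t,t),\qquad G=(t-\tfrac12)^2 .$$

Its eigenvalues are half of those in Lemma 4.1, so for $0<t\le1/2$ the largest real part is $5\varepsilon t$. In Lemma 3.1, the left-hand side of (a) is at most $(3\cdot0.07+2\cdot0.16)\,G$. Condition (b) is clear, and (c) holds at $t=0$. Since $m=2$ and $k=\nu=1$, the order is 11.

By Lemmas 2.1 and 4.1, the cut generated at $t=\xi_j$ is $0\le t\le\xi_{j+1}$ if $s=1$, and $t\le\xi_{j+1}$ if $s=-1$. So the iterates are $\xi_0,\xi_1,\dots$, and the run continues as long as $\xi_j>1/5$. By (8) this takes at least $(3/10)/(3h/2)=1/(100\varepsilon)$ iterations. □

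### 4.2 Example 2.

We now couple $d$ copies of the previous pencil, which gives the main result.

**Theorem 4.2** *Let $d\ge1$ be an integer, and suppose that $N=10^{-4}d^{-3/4}\varepsilon^{-1/2}\ge1$. There is a normalized instance of order $21d+11$, on which every run ends at Step 2, such that*

*(i) every negative run has at least $(6N)^d$ iterations;*

*(ii) every positive run has at most $200dN$ iterations.*

We first describe the model. Put

$$h=\frac1{100N},\qquad T=\frac{8\varepsilon}{h}=8\cdot10^{-4}\,h\,d^{-3/2},\qquad \rho=\frac h6,\qquad \gamma=\frac1{200d},\qquad \mu_0=\frac{Th}6=\frac{4\varepsilon}3,$$

and fix distinct numbers $T_1,\dots,T_d\in[T,1.1\,T]$. The parameters are $t_i,v_i,w_i$ for $i=1,\dots,d$, and two more scalars $r$ and $q$. The cost is $G=g/(201d)$, where

$$g(z)=\sum_{i=1}^d\Big[\big(t_i-\tfrac12\big)^2+(v_i-t_i)^2+(w_i-t_i)^2\Big]+r^2+200\,d\,q^2 .$$

The pencil $P_z$ is the direct sum of the $d$ *damped blocks*

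$$\mu^2I+\mu\,T_i\,\mathcal A(t_i)+T_i^2\,\mathcal B(t_i,v_i,w_i)$$

and the *undamped block* $\mu^2I+C(z)$, where

$$C(z)=\gamma\begin{pmatrix}\sum_i\ell_i-\rho^2&y^T\\y&I_d\end{pmatrix}\ \oplus\ \gamma\operatorname{diag}\big(t_i-\tfrac25r\big)_{i=1}^d\ \oplus\ \mu_0^2\,(r+q-1),\tag{9}$$

$$y_i=\tfrac12(t_i-v_i),\qquad \ell_i=w_i+\tfrac14(t_i+v_i)-\tfrac1{16}.$$

We call the three summands in (9) the *arrow*, the *diagonal part*, and the *trigger*. The damped blocks will create the grid. The trigger and the diagonal part will push the iterates back into the region covered by the grid, and the arrow will remove its points. The expensive variable $q$ keeps the subproblems feasible.

The eigenvalues of the undamped block are real or purely imaginary. The positive ones are the numbers $\sqrt{-c}$, where $c$ is a negative eigenvalue of $C(z)$. By Lemma 2.1, a cut generated by this block alone has the form $u^*C(z)u\ge0$.

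Suppose that $t_i=v_i=w_i\in[1/5,1/2]$ for all $i$. Then $y=0$ and $\ell_i>1/5$, so the arrow is positive definite. By Lemma 4.1, the only eigenvalues of damped block $i$ with nonnegative real part are a conjugate pair with real part $T_iht_i/2$. They satisfy $|\mu|^2/\Re(\mu)=2T_i/h$, so they are simple eigenvalues of the whole pencil $P_z$. If one of them is chosen while $t_i=\xi_j$, the resulting cut is

$$\begin{aligned}t_i\le\xi_{j+1}\ \ &\text{and}\ \ \xi_jv_i+w_i\ge0&&\text{if }s=1,\\ t_i\le\xi_{j+1}\ \ &\text{or}\ \ \ \ \xi_jv_i+w_i\le0&&\text{if }s=-1.\end{aligned}\tag{10}$$

We refer to it as *cut $j$ of block $i$*.

**Lemma 4.2** *The model satisfies the hypotheses of Lemma 3.1, with $n=21d+11$.*

**Proof.** We have $m=4d+2$, $k=3d+2$, and $\nu=2d$, which gives the order. Put $x=z-z^0$, and note that $\|x\|_2^2\le5g(z)$. We have $\|A(z)-A(z^0)\|_F^2\le\frac13T^2\|x\|_2^2$. To $\|B(z)-B(z^0)\|_F^2$, the damped blocks contribute at most $3T^4\|x\|_2^2$ and the trigger at most $T^4\|x\|_2^2$. By the Cauchy–Schwarz inequality, the arrow and the diagonal part together contribute at most $\gamma^2(\frac98d+1+\frac{29}{25}d)\|x\|_2^2\le4d\gamma^2\|x\|_2^2$. For $x\ne0$, the left-hand side of (a) is thus at most

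$$(10T^2+40d\gamma^2)\,g(z)\le\frac{g(z)}{500d}<G(z).$$

At $z^0$ the entries are clearly in $[-1,1]$, and the positive real parts of eigenvalues are $T_ih/4\ge2\varepsilon$ and $\mu_0=4\varepsilon/3$. This gives (b). For (c), take $t_i=v_i=0$, $w_i=1/2$, $r=0$, and $q=1$. Then $g\le201d$, and $A$ and $B$ are diagonal with nonnegative entries. □

The first stage of a run does not depend on the signs.

**Lemma 4.3** *Every run begins by generating, in some order, cuts $0,\dots,J_i-1$ of each block $i$, followed by the cut*

$$r+q\ge1.\tag{11}$$

*Here $J_i\ge1$, $\xi_{J_i}>1/4$, and $\xi_{J_i-1}<0.35$ for all $i$.*

**Proof.** Assume inductively that the cuts generated so far are cuts $0,\dots,J_i-1$ of each block $i$, with $J_i\ge0$ and $\xi_{J_i}>1/4$. We claim that the next iterate is

$$t_i=v_i=w_i=\xi_{J_i}\quad(i=1,\dots,d),\qquad r=q=0.\tag{12}$$

The subproblem separates by blocks, and (12) satisfies (10) for both signs. Consider a feasible triple $(t_i,v_i,w_i)$ whose contribution to $g$ is at most $(\frac12-\xi_{J_i})^2<\frac1{16}$. It has $t_i\ge\xi_{J_i}>1/4$ and $|v_i-t_i|,|w_i-t_i|<1/4$, so $v_i$ and $w_i$ are positive. The alternative $\xi_jv_i+w_i\le0$ is therefore not available, and (10) forces $t_i\le\xi_{J_i}$ when $J_i\ge1$. Hence $t_i=\xi_{J_i}$, which is trivially true when $J_i=0$ as well. The bound on the cost then gives $v_i=w_i=t_i$, and the claim follows.

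At (12), the eigenvalues with positive real part are the pairs with real part $T_ih\xi_{J_i}/2$ and the simple eigenvalue $\mu_0>\varepsilon$ of the trigger. So the run does not stop. If block $i$ is chosen, it receives cut $J_i$, and $T_ih\xi_{J_i}/2\ge\mu_0$ gives $\xi_{J_i}>0.3$. By (8), $\xi_{J_i+1}>1/4$, and the induction continues.

By (8) this can happen only finitely often, so eventually the trigger is chosen, and its cut is (11). At that iteration $T_ih\xi_{J_i}/2\le\mu_0$ for all $i$. Hence $\xi_{J_i}\le1/3$, $J_i\ge1$, and $\xi_{J_i-1}\le1/3+3h/2<0.35$. □

In a negative run, the disjunctions of the first stage imply a reverse convex inequality.

**Lemma 4.4** *If $z$ satisfies cuts $0,\dots,J_i-1$ of block $i$ with $s=-1$, and $t_i\ge0.35$, then $\ell_i\le y_i^2$.*

**Proof.** We omit the index $i$. Expanding the squares gives the two identities

$$y^2-\ell=\tfrac14\big(t+v-\tfrac12\big)^2-(tv+w)=\tfrac14\big(t-v-\tfrac12\big)^2-\big(\tfrac12v+w\big).\tag{13}$$

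If $t>1/2$, cut $0$ gives $v/2+w\le0$, and the second identity applies. Otherwise, since $t>\xi_{J-1}$, there is $j\le J-2$ with $\xi_{j+1}<t\le\xi_j$. The first alternative fails in both cut $j$ and cut $j+1$, so

$$\xi_jv+w\le0\qquad\text{and}\qquad\xi_{j+1}v+w\le0 .$$

Since $t$ lies between $\xi_{j+1}$ and $\xi_j$, we obtain $tv+w\le0$, and the first identity applies. □

**Proof of Theorem 4.2.** By Lemmas 3.1 and 4.2, it suffices to study the runs on the model after the cut (11) has been generated.

(i) Call $z$ a *corner* if $r=1$, $q=0$, and, for every $i$,

$$t_i\in\{\xi_0,\xi_1,\dots\}\cap\big[\tfrac25,\tfrac12\big],\qquad v_i=\tfrac12-t_i,\qquad w_i=-t_iv_i .$$

By (8), each $t_i$ has at least $1/(15h)\ge6N$ possible values, so there are at least $(6N)^d$ corners. We establish three facts.

*First, every corner satisfies the cuts of the first stage and has $g\le2d$.* Let $t_i=\xi_l$. For $j<l$, cut $j$ holds because $t_i\le\xi_{j+1}$. For $j\ge l$, it holds because $\xi_jv_i+w_i=(\xi_j-t_i)v_i\le0$. The cut (11) holds with equality. Each triple contributes at most $\frac1{100}+\frac14+\frac14<1$ to $g$, so $g\le d+1\le2d$.

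*Second, an inequality $u^*C(z)u\ge0$ is violated by at most one corner.* At a corner, the diagonal part and the trigger are nonnegative, and $\ell_i=y_i^2$ by (13). Let $(u_0,u')\in\mathbb C\times\mathbb C^d$ be the part of $u$ that belongs to the arrow. Then

$$u^*C(z)u\ge\gamma\big(\|u_0y+u'\|_2^2-\rho^2|u_0|^2\big).$$

If two corners, with vectors $y$ and $y'$, violate the inequality, then $u_0\ne0$ and $\|y-y'\|_2<2\rho=h/3$. But $y_i=t_i-1/4$ at a corner, so by (8) the two corners coincide.

*Third, if an iterate after the first stage has $g\le2d$, then the run does not stop, and the new cut has the form $u^*C(z)u\ge0$.* From $g\le2d$ we get $|q|\le0.1$, so (11) gives $r\ge0.9$. If some $t_i<0.35$, the diagonal part has an entry below $-\gamma/100$. Otherwise Lemma 4.4 applies to every block. The quadratic form of the arrow at the vector $(1,-y)$ is then

$$\gamma\Big(\sum_i(\ell_i-y_i^2)-\rho^2\Big)\le-\gamma\rho^2,$$

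and this vector has squared length at most $1+g/4\le2d$. In both cases $\lambda_{\min}(C(z))\le-\gamma\rho^2/(2d)$. So the undamped block has a real eigenvalue that is at least

$$\rho\sqrt{\frac{\gamma}{2d}}=\frac h{120d}>\varepsilon .$$

On the other hand, $g\le2d$ implies $|t_i|\le2\sqrt d$ and $|v_i|,|w_i|\le4\sqrt d$. Hence $\|\mathcal A\|_2\le2\sqrt d$ and $\|\mathcal B\|_2\le6\sqrt d$ in each damped block, whose eigenvalues therefore have modulus at most

$$T_i\big(\|\mathcal A\|_2+\|\mathcal B\|_2^{1/2}\big)\le5T\sqrt d=\frac h{250d}.$$

Thus the rightmost eigenvalue is real, fails the stopping test, and belongs to the undamped block alone. This proves the third fact.

As long as some corner satisfies all the cuts, the global minimizer at Step 1 has $g\le2d$. The run then continues, and the new cut removes at most one corner. All corners are present after the first stage, so at least $(6N)^d$ further iterations follow.

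(ii) We show by induction that, after the first stage, the cuts of a positive run consist of (11), cuts $0,\dots,J_i-1$ of each block $i$, with $J_i\ge1$ and $\xi_{J_i}>1/5$, and cuts of the form

$$\tfrac25r\le\sum_i\pi_it_i,\qquad\pi_i\ge0,\quad\sum_i\pi_i=1.\tag{14}$$

A feasible point has $t_i\le\xi_{J_i}$. Replacing each of $t_i,v_i,w_i$ by $\xi_{J_i}$ preserves all these cuts and, unless it changes nothing, strictly decreases $g$. So the next iterate has $t_i=v_i=w_i=\xi_{J_i}$ for all $i$. At this iterate the arrow is positive definite and the trigger is nonnegative. If the run does not stop, there are two possibilities.

If damped block $i$ is chosen, it receives cut $J_i$. In this case $T_ih\xi_{J_i}/2>\varepsilon=Th/8$, so $\xi_{J_i}>0.22$, and $\xi_{J_i+1}>1/5$ by (8).

If the diagonal part is chosen, the cut has the form (14), with $\pi$ supported on the indices at which $t_i$ is smallest. The following iterate has the same values $t_i$, so it satisfies $2r/5\le\min_it_i$. Hence the diagonal part is never chosen twice in a row.

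This completes the induction. By (8), each $J_i$ stays at most $(3/10)/(h/3)=90N$. Counting the trigger and the final iteration, the run has at most $180dN+3\le200dN$ iterations. □

Together with Theorem 2.1, this determines the worst case up to a constant factor in the exponent. Let $\mathcal N(n,\varepsilon)$ be the largest number of iterations of a run on an instance of order at most $n$ with margin $\varepsilon$, $M\succeq I/2$, $|\hat\lambda|\le1/2$, and $U=8$.

**Corollary 4.1** *Let $n\ge32$, $d=\lfloor(n-11)/21\rfloor$, and $0<\varepsilon\le10^{-8}d^{-3/2}$. Then*

$$\Big(\frac{36\cdot10^{-8}}{d^{3/2}\,\varepsilon}\Big)^{d/2}\le\mathcal N(n,\varepsilon)\le1+2\Big(3+\frac{128n}{\varepsilon}\Big)^{2n}.$$

*In particular, $\log\mathcal N(n,\varepsilon)=\Theta(n\log(1/\varepsilon))$, uniformly for all sufficiently large $n$ and all $\varepsilon\le n^{-2}$.*

**Proof.** The lower bound is Theorem 4.2(i). For the upper bound, feasible pairs have $\|\tilde D\|_2,\|\tilde K\|_2\le8n$, and $|\sigma|\le1$, so Theorem 2.1 applies with $R=32n$. If $\varepsilon\le n^{-2}$, then $d^{3/2}\varepsilon\le\varepsilon^{1/4}$ and $n/\varepsilon\le\varepsilon^{-3/2}$, which gives the last assertion. □

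## 5 Final remarks

We have shown that the finite termination theorem of [1] cannot be strengthened to a bound polynomial in $n$ and $1/\varepsilon$ for the method as stated. With subproblems solved globally, the worst case has the same form $\varepsilon^{-\Theta(n)}$ as the bound given by compactness. For fixed large $n$ and $\varepsilon\to0$, our results place the exponent between roughly $n/42$ and $2n$, and we have not determined the best constant.

The examples suggest a change that costs nothing: always set $s=1$ at Step 3. By Lemma 2.1 every subproblem then becomes a strictly convex quadratic program, and on the instances of Theorem 4.2 the number of iterations falls from at least $(6N)^d$ to at most $200dN$. Theorem 4.1 limits what any rule for the sign can achieve, since a number of iterations proportional to $1/\varepsilon$ remains possible in a fixed dimension.

The instances are worst-case constructions, and they depend on $\varepsilon$. They prescribe a number of eigenpairs proportional to $n$, their patterns contain dense blocks, and their mass matrices are close to the identity but not diagonal. Whether the same behavior occurs for banded matrices with few desired eigenpairs, or when a local solver is used at Step 1, is not settled here.

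## References

[1] M. Andretta, E. G. Birgin, and M. Raydan, An inner-outer nonlinear programming approach for constrained quadratic matrix model updating, *Mechanical Systems and Signal Processing* 66–67, pp. 78–88, 2016.

[2] D. Bertsimas and R. Cory-Wright, On polyhedral and second-order cone decompositions of semidefinite optimization problems, *Operations Research Letters* 48, pp. 78–85, 2020.

[3] R. Fletcher and S. Leyffer, Solving mixed integer nonlinear programs by outer approximation, *Mathematical Programming* 66, pp. 327–349, 1994.

[4] M. Friswell and J. E. Mottershead, *Finite Element Model Updating in Structural Dynamics*, Kluwer Academic Publishers, 1995.

[5] J. C. Geromel, On the determination of a diagonal solution of the Lyapunov equation, *IEEE Transactions on Automatic Control* AC-30, pp. 404–406, 1985.

[6] H. Hijazi, P. Bonami, and A. Ouorou, An outer-inner approximation for separable mixed-integer nonlinear programs, *INFORMS Journal on Computing* 26, pp. 31–44, 2014.

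[7] H. Hu, Positive definite constrained least-squares estimation of matrices, *Linear Algebra and its Applications* 229, pp. 167–174, 1995.

[8] O. N. Kirillov, PT-symmetry, indefinite damping and dissipation-induced instabilities, arXiv:1110.0018, 2011.

[9] A. Mutapcic and S. Boyd, Cutting-set methods for robust convex optimization with pessimizing oracles, *Optimization Methods and Software* 24, pp. 381–406, 2009.

[10] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer Academic Publishers, 2004.

[11] F. Tisseur and K. Meerbergen, The quadratic eigenvalue problem, *SIAM Review* 43, pp. 235–286, 2001.

[12] K. Veselić, Energy decay of damped systems, arXiv:math/0312376, 2003.
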